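\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\Txt}{\mathbf{Txt}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sd}{\mathbf{Sd}}
\newcommand{\Psd}{\mathbf{Psd}}
\newcommand{\It}{\mathbf{It}}
\newcommand{\Ctr}{\mathbf{Ctr}}
\newcommand{\Bem}{\mathbf{Bem}}
\newcommand{\Fb}{\mathbf{Fb}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\NU}{\mathbf{NU}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\CautTar}{\mathbf{Caut}_{\mathbf{Tar}}}
\newcommand{\WMon}{\mathbf{WMon}}
\newcommand{\Wb}{\mathbf{Wb}}
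\newcommand{\SemWb}{\mathbf{SemWb}}
\newcommand{\SemConv}{\mathbf{SemConv}}
\newcommand{\content}{\mathrm{content}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\pad}{\mathrm{pad}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\wait}{\mathrm{wait}}
\newlist{caselist}{enumerate}{1}
\setlist[caselist]{label=\arabic*.~Case:,leftmargin=*}

\title{U-Shapes Are Necessary for Learners with a Counter,\\ Bounded Example Memory or Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study memory-limited learners in \emph{language learning in the limit}. A learner makes a \emph{U-shape} when it abandons a correct hypothesis and later becomes correct again. U-shapes are known to be avoidable for \emph{explanatory} learners which see all past data, and for \emph{iterative} learners, which see only their last hypothesis and the current datum. The question has remained open for the three standard models in between, where an iterative learner has a \emph{counter}, a \emph{bounded example memory} or \emph{feedback queries}.

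We show that U-shapes are necessary in all three. In each model, every additional U-shape increases the learning power, and there is a learnable class on which no learner gets by with a bounded number of them. We then determine how much memory the \emph{semantically witness-based} normal form requires. Learners storing up to $s(n)\geq 1$ of the first $n$ examples admit this normal form if and only if $n-s(n)$ is bounded from above. The same threshold holds for non-U-shaped, decisive, weakly monotone, semantically conservative and (target-) cautious learning. For feedback learners, no number of queries removes U-shapes in general, whereas on classes of infinite languages one additional query yields the normal form.
\end{abstract}

\section{Introduction}

In the model of \citet{Gold67}, a computable learner reads a \emph{text}, that is, a list of the elements of an unknown computably enumerable language. After each datum it conjectures a program. It \emph{learns} the language if, on every text for it, the conjectures stabilize on one program enumerating that language. This is \emph{explanatory} learning ($\Ex$), the basic criterion of \emph{inductive inference}. Much of the theory asks which reasonable behaviour can be demanded of a learner without shrinking the collection of learnable classes. A positive answer is a \emph{normal form}.

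One of the strongest such demands is to be \emph{witness-based} \citep{KS16}: each mind change needs a datum which the new hypothesis explains and the old one does not. Extending work of \citet{KS95} and \citet{KP16}, \citet{DK20} show that every \emph{set-driven} learner can be made witness-based. They obtain the same for all full-information and partially set-driven learners which never overgeneralize the target. This explains why cautious, conservative and weakly monotone learning coincide in these settings. The corresponding picture for behaviourally correct learning was completed by \citet{DK22}. All of these learners have access to every example seen so far. We ask what remains of the normal forms when a learner has to forget.

The natural test case is a very weak consequence of being witness-based, namely never giving up a correct hypothesis. A learner which is correct, then wrong and then correct again makes a \emph{U-shape}. Children show this pattern, for instance when acquiring the English past tense, and whether it can be \emph{necessary} is the subject of a line of research surveyed by \citet{CC13}. For explanatory learning, U-shapes are unnecessary with full information \citep{BCMSW08} and for (partially) set-driven learners \citep{CK16}. \citet{CCJS07} raised the question for memory-limited learners. \citet{CM08} proved U-shapes unnecessary for \emph{iterative} learners, which remember only their previous hypothesis. These can even be made decisive, cautious or weakly monotone \citep{JKMS16}, and \citet{KSe20} transfer this to learners using finitely many states on each text. In the other direction, \citet{CK10} show U-shapes to be necessary for learners with three memory states and for memoryless learners with feedback. Neither of these two kinds of learner can read its previous hypothesis.

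Between iterative and full-information learning lie three standard models. The iterative learner may be told the number of the current step ($\Ctr$), see \citet{CM08} and \citet{Kotzing11}. It may keep $k$ examples of its choice ($\Bem_k$), or it may ask in each step whether $k$ items of its choice have appeared before ($\Fb_k$), see \citet{Wiehagen76}, \citet{FJO94}, \citet{LZ96} and \citet{CJLZ99}. Whether U-shapes are necessary with a counter is the problem left open by \citet{CM08}. To our knowledge the question has not been answered for any of the three models. We answer it for all of them: although U-shapes can be avoided at both ends of the scale, they are necessary in between.

In Section~\ref{sec:bem}, we treat counters and example memory. For each $u\geq1$, Theorem~\ref{thm:bem} provides a class which can be learned with $u$ U-shapes using either a counter or a single stored example. No learner makes fewer, even with a counter \emph{and} room for $s(n)$ of the first $n$ examples, as long as $n-s(n)$ is unbounded. The learners we provide are cautious, so cautious, conservative and weakly monotone learning no longer coincide. Theorem~\ref{thm:over} shows that overgeneralization is necessary as well. Together these results give the exact amount of example memory needed for the semantic normal forms (Theorem~\ref{thm:threshold}): the learner must have room for all but a constant number of the examples.

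In Section~\ref{sec:fb}, we turn to feedback. Theorem~\ref{thm:fb} provides classes which can be learned with one query per step and $u$ U-shapes, but not with fewer U-shapes and any finite number of adaptive queries. These classes contain finite languages, and they have to. On infinite languages, one additional query attains every semantic delayable restriction that is attainable with full information (Theorem~\ref{thm:transfer}). Section~\ref{sec:concl} concludes.

\section{Language Learning in the Limit}

\subsection{Preliminaries}

We mostly use the notation of \citet{DK20}. By $W_e$ we denote the $e$-th computably enumerable subset of $\N=\{0,1,\dots\}$ and by $W_e^t$ the finite part of it enumerated within $t$ steps. Such sets $W_e$ are called \emph{languages}. We fix an injective computable function $\pad$ with $W_{\pad(e,q)}=W_e$, and a computable function $\ind$ with $W_{\ind(D)}=D$ for finite $D$. Finite objects are identified with their codes.

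Let $\#$ be the \emph{pause symbol} and $A_\#=A\cup\{\#\}$. We write $A_\#^*$ for the finite sequences over $A_\#$ and $A_\#^{\leq t}$ for those of length at most $t$. A \emph{text} is a function $T\colon\N\to\N_\#$, and $T[n]=(T(0),\dots,T(n-1))$. The \emph{content} of a text or sequence is the set of numbers occurring in it, and $T$ is a text \emph{for} $\content(T)$. Concatenation is written as juxtaposition. Within a concatenation, a finite set stands for the list of its elements in increasing order.

On a text $T$, a learner $h$ produces hypotheses $p(0),p(1),\dots$. For a \emph{Gold-style} ($\G$), \emph{partially set-driven} ($\Psd$) or \emph{set-driven} ($\Sd$) learner, $h$ is a partial computable function and $p(n)$ is $h(T[n])$, $h(\content(T[n]),n)$ or $h(\content(T[n]))$, respectively. A memory-limited learner consists of an initial hypothesis $p(0)$ and a partial computable update rule of one of the following kinds.
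\begin{itemize}
\item $\It$: We have $p(n+1)=h(p(n),T(n))$.
\item $\Ctr$: We have $p(n+1)=h(p(n),T(n),n)$.
\item $\Bem_s$, for any function $s\colon\N\to\N$: The learner has a \emph{memory} $S_n\subseteq\N$ with $S_0=\emptyset$ and
\[
(p(n+1),S_{n+1})=h(p(n),S_n,T(n)),\qquad S_{n+1}\subseteq S_n\cup\{T(n)\},\qquad |S_n|\leq s(n).
\]
The memory need not converge. For constant $s=k$ this is the usual $\Bem_k$.
\item $\Ctr\Bem_s$: As $\Bem_s$, but $h$ also receives $n$.
\item $\Fb_k$: The learner computes $p(n+1)$ from $p(n)$ and $T(n)$, asking at most $k$ queries of the form ``is $y\in\content(T[n])$?''. For $\Fb_*$, any finite number of queries is allowed in each step.
\end{itemize}
Our results on $\Fb_k$ hold whether the queries of one step are asked in parallel or adaptively. A learner has to be defined, and to respect its bounds, only on texts for languages it learns. We write $h^*(\sigma)$ for its hypothesis after the sequence $\sigma$ and call $h$ \emph{total} if $h^*$ is. We usually describe a memory-limited learner by \emph{states}. A state $q$ with conjecture $e$ is implemented by the hypothesis $\pad(e,q)$, so the hypotheses converge exactly if the states do.

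A \emph{learning restriction} is a predicate on pairs $(p,T)$. With $L=\content(T)$ and $H_n=W_{p(n)}$, we consider
\begin{align*}
\Ex&\colon\ \exists n\,\forall m\geq n\colon p(m)=p(n)\wedge H_n=L,\\
\SemWb&\colon\ \forall n\leq k\leq m\colon H_n\neq H_k\Rightarrow(\content(T[m])\cap H_m)\setminus H_n\neq\emptyset,\\
\SemConv&\colon\ \forall n\leq m\colon\content(T[m])\subseteq H_n\Rightarrow H_n=H_m,\\
\WMon&\colon\ \forall n\leq m\colon\content(T[m])\subseteq H_n\Rightarrow H_n\subseteq H_m,\\
\Dec&\colon\ \forall n\leq k\leq m\colon H_n=H_m\Rightarrow H_n=H_k,\\
\Caut&\colon\ \forall n\leq m\colon\neg(H_m\subsetneq H_n),\\
\CautTar&\colon\ \forall n\colon\neg(L\subsetneq H_n).
\end{align*}
These are \emph{explanatory}, \emph{semantically witness-based}, \emph{semantically conservative}, \emph{weakly monotone}, \emph{decisive}, \emph{cautious} and \emph{target-cautious} learning; see \citet{KP16} and \citet{KSS17} for their origins. \emph{Witness-based} learning ($\Wb$) is $\SemWb$ with $p(n)\neq p(k)$ in place of $H_n\neq H_k$.

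We say that $p$ \emph{makes $u$ U-shapes} on $T$ if there are $n_0<m_1<n_1<\dots<m_u<n_u$ with $H_{n_i}=L$ and $H_{m_i}\neq L$ for all $i$. The restriction $\NU_u$ says that $p$ does not make $u+1$ U-shapes. Thus $\NU=\NU_0$ is \emph{non-U-shaped} learning. In the presence of $\Ex$, the definitions give $\Wb\Rightarrow\SemWb$ and
\begin{equation}\label{eq:impl}
\begin{gathered}
\SemWb\Rightarrow\SemConv\Rightarrow\WMon\Rightarrow\NU,\\
\SemWb\Rightarrow\Dec\Rightarrow\NU,\qquad
\SemWb\Rightarrow\Caut\Rightarrow\CautTar.
\end{gathered}
\end{equation}
For $\WMon\Rightarrow\NU$, note that the hypotheses following a correct one form an ascending chain which ends in $L$.

For a kind of learner $\beta$ and a restriction $\delta$, we let $[\Txt\beta\delta\Ex]$ be the collection of all classes $\La$ such that some $\beta$-learner satisfies $\delta$ and $\Ex$ on all texts for languages in $\La$. We omit $\delta$ if there is no restriction, and ``learning'' always means $\Ex$-learning.

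\subsection{Normal Forms with Unlimited Memory}

A restriction $\delta$ is \emph{semantic} if it depends on $p$ only through the sets $W_{p(n)}$. It is \emph{delayable} if $\delta(p,T')$ implies $\delta(p\circ\kappa,T)$ whenever $T$ and $T'$ have the same content, $\kappa$ is non-decreasing and unbounded, and $\content(T'[\kappa(n)])\subseteq\content(T[n])$ for all $n$. All restrictions above are delayable, and only $\Ex$ and $\Wb$ fail to be semantic.

A sequence $\sigma\in A_\#^*$ is \emph{stable} for $h$ on $A$ if $h^*(\sigma\tau)=h^*(\sigma)$ for all $\tau\in A_\#^*$. If $h$ learns $A$, this forces $W_{h^*(\sigma)}=A$, and $\sigma$ is called a \emph{locking sequence}. We use the following known results.

\begin{theorem}\label{thm:known}
The following statements hold.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item A learner has a locking sequence on each language it learns \citep{BB75}.
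\item For delayable $\delta$, every class in $[\Txt\G\delta\Ex]$ has a total such learner \citep{KP16}.
\item $[\Txt\Sd\Wb\Ex]=[\Txt\Sd\Ex]$ \citep{DK20}.
\item $[\Txt\G\Ex]=[\Txt\Psd\Ex]$ \citep{SR84,Fulk90}, and $[\Txt\Psd\Ex]=[\Txt\Psd\NU\Ex]$ \citep{CK16}.
\end{enumerate}
\end{theorem}

\citet{KS95} simulate iterative learners by set-driven ones. A similar simulation works for example memory and feedback. Hence every class learnable in these two models has a witness-based learner once the memory limit is lifted.

\begin{lemma}\label{lem:sd}
For every $s$ and $\beta\in\{\Bem_s,\Fb_*\}$, we have $[\Txt\beta\Ex]\subseteq[\Txt\Sd\Wb\Ex]$.
\end{lemma}

\begin{proof}
Let the $\beta$-learner $h$ learn $\La$, let $D\subseteq L\in\La$ be finite and let $\sigma\in D_\#^*$. The future behaviour of $h$ is determined by its hypothesis and one subset of $D$, namely its memory or the content seen so far. Along the proper prefixes of a shortest $\tau\in D_\#^*$ with $h^*(\sigma\tau)\neq h^*(\sigma)$, this subset cannot repeat, so $|\tau|\leq2^{|D|}$. Thus we can decide whether $\sigma$ is stable on $D$.

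Let $h'(D)=h^*(\sigma)$ for the $\sigma\in D_\#^{\leq|D|}$ of least code which is stable on $D$, and $h'(D)=\ind(D)$ if there is none. For finite $L$, the hypothesis $h'(L)$ is correct in both cases. For infinite $L$, let $\sigma_0$ be the least locking sequence of $h$ on $L$. Each of the finitely many smaller sequences over $L_\#$ is unstable on some finite subset of $L$. So $h'$ converges to $h^*(\sigma_0)$ on every text for $L$. Now apply Theorem~\ref{thm:known}(3).
\end{proof}

\section{Learners with a Counter or Bounded Example Memory}\label{sec:bem}

In this section we treat counters and example memory together. Our lower bounds apply to every memory bound which forces the learner to drop more and more examples.

\begin{definition}
A function $s\colon\N\to\N$ is \emph{forgetful} if $n-s(n)$ is not bounded from above.
\end{definition}

Constant functions are forgetful, and so is $n-\lfloor\log_2(n+1)\rfloor$. We do not require $s$ to be computable or monotone. The main result of this section is the following.

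\begin{theorem}\label{thm:bem}
There are classes $\La_1,\La_2,\dots$ of infinite languages with the following properties.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item The class $\bigcup_u\La_u$ has a total cautious $\Ctr$-learner and a total cautious $\Bem_1$-learner, both of which satisfy $\NU_u$ on $\La_u$ for every $u$.
\item If $s$ is forgetful, then every $\Ctr\Bem_s$-learner of $\La_u$ makes $u$ U-shapes on some text for a language in $\La_u$.
\end{enumerate}
\end{theorem}

We first give the idea for $u=1$. Against a learner $g$ we build a language $L$, a sequence $\sigma$ growing into a text for $L$, and a second sequence $\rho$ which $g$ cannot tell from $\sigma$. Using a rival language containing $\rho$, we find a continuation $\xi$ on which $g$ conjectures an unseen element. We keep that element out of $L$ and put $\xi$ into $L$. If $g$ has already converged on the text being built, then $\sigma\xi$ starts a U-shape. Otherwise we try again.

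The difficulty is to keep the class learnable when there are infinitely many attempts. To that end, each attempt also puts into $L$ a finite \emph{key} which no rival language contains in full, a tell-tale in the sense of \citet{Angluin80}. On $\sigma$, the key comes \emph{before} $\xi$ and is chosen such that $g$ forgets it. Our own learner reacts to $\xi$ only if $\xi$ comes so early that much of the key is still to come. Thus, whenever it is misled, it afterwards collects enough evidence never to be misled again. To force $u$ U-shapes we nest this strategy $u$ times.

Lemma~\ref{lem:collision} provides the keys, Lemma~\ref{lem:inv} states the invariants of the construction, and Lemmas~\ref{lem:upper} and~\ref{lem:lower} prove the two parts of the theorem.

By a \emph{memory learner} we mean a program for a learner with a counter and an example memory of unspecified size. An update violating $S_{n+1}\subseteq S_n\cup\{T(n)\}$ counts as undefined. Given such a learner $g$, we write $\sigma\equiv\rho$ if $|\sigma|=|\rho|$ and $g$ has the same hypothesis and the same memory after both sequences. For total $g$ this is a decidable equivalence relation, and $\sigma\equiv\rho$ implies $\sigma\tau\equiv\rho\tau$.

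\begin{lemma}\label{lem:collision}
Let $s$ be forgetful and let $g$ be a total memory learner respecting the bound $s$ on all sequences. Let $\sigma_0,\dots,\sigma_\ell$ be sequences of equal length, let $Y\subseteq\N$ be infinite and let $m\in\N$. Then there are $n>m$ and an $n$-element set $B\subseteq Y$ such that at least one of the following holds.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For some $j\leq\ell$, we have $g^*(\sigma_jB)\neq g^*(\sigma_j)$.
\item For each $j\leq\ell$, there is an $n$-element set $B_j\subseteq Y$ with $\sigma_jB\equiv\sigma_jB_j$ and $|B\cap B_j|<n-m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda$ be the common length. Choose $t$ with $t-s(t)>\lambda+m$ and put $n=t-\lambda$, so that $s(t)+m<n$. Assume that no $n$-element subset of $Y$ satisfies (a). Consider the $n$-element subsets of some $P\subseteq Y$ with $q$ elements.

Fix $j$ and put $B$ and $B'$ into the same class if $\sigma_jB\equiv\sigma_jB'$. The hypothesis after $\sigma_jB$ does not depend on $B$. The memory is a subset of $\content(\sigma_j)\cup P$ with at most $s(t)$ elements. So there are at most $(\lambda+q+1)^{s(t)}$ classes. Call $B$ \emph{bad for $j$} if every member of its class shares at least $n-m$ elements with $B$. A class containing a bad set has at most $\binom nm q^m$ members. Therefore at most
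\[
(\ell+1)(\lambda+q+1)^{s(t)}\binom nm q^m=O(q^{n-1})
\]
sets are bad for some $j$. For large $q$ this is less than $\binom qn$. A set which is bad for no $j$ satisfies (b).
\end{proof}

We now define the classes. A \emph{tag} is a pair $(g,u)$ of a memory learner and a number $u\geq1$. Partition $\N\setminus\{0\}$ effectively into infinite sets such that each tag owns parts $F=\{f_0,f_1,\dots\}$ and $X_i,Y_i$ for $i\in\N$. We suppress the tag in the notation.

For each tag we run the following procedure. It maintains a list of pairs of sequences
\[
(\sigma_0,\rho_0),\dots,(\sigma_\ell,\rho_\ell),\qquad\ell\leq u,
\]
which starts as a single pair of empty sequences. The set $L$ consists of $F$ and of everything ever appended to $\sigma_0$. The set $A_i$ consists of $F\cup X_i$ and of what Step~1 of round $i$ adds to it. The procedure works in rounds $i=0,1,\dots$, and $e_j$ denotes the value of $g^*(\sigma_j)$ at the start of the current round.

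\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item If $\ell=u$, go to Step~3. Otherwise add $\content(\rho_\ell)$ to $A_i$ and search for a non-empty $\xi\in(F\cup X_i)^*$ and a number $y\in X_i\setminus\content(\xi)$ with $y\in W_{g^*(\rho_\ell\xi)}$. Let $m_i$ be the total number of computation steps the procedure has made when it finds them.
\item Search for sets witnessing (a) or (b) of Lemma~\ref{lem:collision} for $\sigma_0,\dots,\sigma_\ell$, $Y=Y_i$ and $m=m_i$. Act on the first witness found.
\begin{enumerate}[label=(\alph*)]
\item Append $B$ to all sequences of the list.
\item Declare round $i$ \emph{accepted} with \emph{key} $K_i=B$, and replace the list by the longer list
\[
(\sigma_0B\xi,\ \rho_0B_0\xi),\ \dots,\ (\sigma_\ell B\xi,\ \rho_\ell B_\ell\xi),\ (\sigma_\ell\xi B,\ \rho_\ell\xi B).
\]
\end{enumerate}
\item Append $f_i$ to all sequences of the list. If now $g^*(\sigma_j)\neq e_j$ for a pair $j$ which was present at the start of the round, take the least such $j$ and delete all pairs of larger index.
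\end{enumerate}

We put $m_i=\infty$ if the search in Step~1 of round $i$ is never begun or never ends. Whether $t<m_i$ is decidable, by running the procedure for $t$ steps. Indices for $L$ and $A_i$ can be computed from the tag and $i$, and none of these sets contains $0$. Elements of $X_i\cup Y_i$ enter the list only in round $i$, and only finitely many do. Hence, for every tag and all $r\neq i$,
\begin{equation}\label{eq:incomp}
A_i\not\subseteq L,\qquad A_i\not\subseteq A_r,\qquad\text{and}\quad\emptyset\neq K_i\subseteq L\setminus A_i\ \text{ if round $i$ is accepted.}
\end{equation}

We let $\La_u$ consist of $\N$ and, for each tag $(g,u)$ with $g$ total, of the following sets: the set $L$ and, if the procedure searches forever in Step~1 of some round $i$, the set $A_i$. All of these sets are infinite.

\begin{lemma}\label{lem:inv}
If $g$ is total, the following hold at the start of every round, for all $j\leq\ell$.
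\begin{enumerate}[label=\textnormal{(I\arabic*)}]
\item We have $\sigma_j\equiv\rho_j$, and $\sigma_j$ has the same length and content as $\sigma_0$.
\item If an element of $X_r$ occurs in $\sigma_j$ or $\rho_j$, then round $r$ has been accepted.
\item If round $r$ has been accepted, then $\content(\sigma_j)\cap Y_r=K_r$. The set $\content(\rho_j)\cap Y_r$ has $|K_r|$ elements. It either equals $K_r$ or shares fewer than $|K_r|-m_r$ elements with $K_r$, and it equals $K_r$ for at most $j$ accepted rounds $r$.
\item While reading $\sigma_j$, the learner $g$ outputs, at strictly increasing times, hypotheses $e_0,w_1,e_1,\dots,w_j,e_j$ such that no $w_k$ is an index for $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
All statements hold initially, and we show that a completed round $i$ preserves them. Statements (I1) to (I3) are not affected by Step~2(a) or Step~3. Consider Step~2(b). We have $\sigma_jB\equiv\sigma_jB_j\equiv\rho_jB_j$ and $\sigma_\ell\xi B\equiv\rho_\ell\xi B$, which gives (I1). Statement (I2) is clear. The old sequences $\rho_j$ receive $B_j$, which shares fewer than $|K_i|-m_i$ elements with $K_i$. The new sequence $\rho_{\ell+1}$ contains exactly one key more than $\rho_\ell$ did. This gives (I3).

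For (I4), note that an old pair $j$ survives Step~3 only if $e_0,\dots,e_{j-1}$ keep their values. The sequence $\sigma_j$ has been extended and the new value of $e_j$ is output at its end, so (I4) persists. A new pair $\ell+1$ survives only if $e_0,\dots,e_\ell$ keep their values. In terms of the old list, its first sequence is $\sigma_\ell\xi Bf_i$. On $\sigma_\ell$, the learner outputs $e_0,w_1,\dots,e_\ell$. It then outputs $w_{\ell+1}=g^*(\sigma_\ell\xi)=g^*(\rho_\ell\xi)$ and finally $e_{\ell+1}$. The set $W_{w_{\ell+1}}$ contains $y$, while $y\notin L$ because $L\cap X_i\subseteq\content(\xi)$.
\end{proof}

\begin{lemma}\label{lem:upper}
Part \textnormal{(1)} of Theorem~\ref{thm:bem} holds.
\end{lemma}

\begin{proof}
Both learners use a \emph{clock} $t_n$ when processing $T(n)$. The $\Ctr$-learner takes $t_n=n$. The $\Bem_1$-learner keeps the largest number seen so far in its memory and takes $t_n=1+\max\content(T[n])$, with $t_n=0$ if there is none. In both cases the clock is non-decreasing, it is unbounded on texts for infinite languages, and
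\begin{equation}\label{eq:clock}
|\content(T[n])|\leq t_n.
\end{equation}
We use no other property of the clock, so one description serves for both learners.

The learner initially conjectures $\emptyset$. If it ever sees $0$, it conjectures $\N$ from then on. Otherwise, the first number it sees determines a tag $(g,u)$, and the learner enters the state $\free(0)$. Data of other tags are treated as pauses. On datum $x$ with clock value $t$, it acts as follows.
\begin{itemize}
\item In state $\free(c)$ it conjectures $L$. If $c<u$ and $x\in X_i$ with $t<m_i$, it moves to $\wait(c,i,\emptyset)$. We say that it begins to \emph{wait for $i$}.
\item In state $\wait(c,i,E)$ it conjectures $A_i$. If $x\in Y_i$, it adds $x$ to $E$. It then checks whether the procedure accepts round $i$ within $t$ steps and $|E|\geq|K_i|-m_i$. If so, it moves to $\free(c+1)$ in case $E\subseteq K_i$, and to $\free(c)$ otherwise.
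\end{itemize}
The learner is total. It conjectures $L$ after $A_i$ only if round $i$ is accepted, so by~\eqref{eq:incomp} it is cautious on every text. It learns $\N$ without U-shapes, since no other conjecture contains $0$.

Let $R\in\La_u\setminus\{\N\}$ and fix a text $T$ for $R$. Suppose that the learner begins to wait for an accepted round $i$ on datum $T(n)$. By (I3), $R\cap Y_i$ has $|K_i|$ elements. By~\eqref{eq:clock} and $t_n<m_i$, fewer than $m_i$ of them have appeared so far. All others appear later, so the wait ends. At that point $E\subseteq R\cap Y_i$ and $|E|\geq|K_i|-m_i$. By (I3) again,
\begin{equation}\label{eq:count}
\text{the wait for $i$ increases $c$ if and only if }R\cap Y_i=K_i.
\end{equation}
Afterwards the clock is at least $m_i$, so the learner never waits for $i$ again. We distinguish two cases.
\begin{caselist}
\item $R=L$. By (I2), every wait is for an accepted round. By (I3) and~\eqref{eq:count}, every wait increases $c$. So there are at most $u$ waits, all of them end, and the learner converges to a free state. After its first correct conjecture it is wrong exactly during the waits, so it satisfies $\NU_u$.
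\item $R=A_r$, where the search in Step~1 of round $r$ never ends. Then $R=\content(\rho_\ell)\cup F\cup X_r$ with $\ell<u$. By (I2), every wait for some $i\neq r$ is for an accepted round $i<r$. There are finitely many such waits and all of them end. By (I3) and~\eqref{eq:count}, we always have $c\leq\ell<u$. Since $X_r\subseteq R$ is infinite and $m_r=\infty$, the learner eventually waits for $r$. Round $r$ is never accepted and $R\cap Y_r=\emptyset$, so the state does not change again. The final conjecture is correct, and by~\eqref{eq:incomp} no earlier one was.\qedhere
\end{caselist}
\end{proof}

\begin{lemma}\label{lem:lower}
Part \textnormal{(2)} of Theorem~\ref{thm:bem} holds.
\end{lemma}

\begin{proof}
Let $g$ be a $\Ctr\Bem_s$-learner of $\La_u$. As $\N\in\La_u$, it is total and respects the bound $s$ on all sequences. Consider the procedure for the tag $(g,u)$.

We first show that every round ends. If the search in Step~1 of round $i$ ran forever, $g$ would learn $A_i$. On the text consisting of $\rho_\ell$ followed by a list of $F\cup X_i$, it would converge to an index for $A_i\supseteq X_i$. A long enough prefix of this text provides $\xi$ and $y$, a contradiction. The search in Step~2 ends by Lemma~\ref{lem:collision}.

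Call $j$ \emph{permanent} if, from some round on, pair $j$ is in the list and is never deleted. Suppose that $j$ is permanent. Then $\sigma_0,\dots,\sigma_j$ are eventually only extended. By (I1) and Step~3, they tend to texts $T_0,\dots,T_j$ for $L$. As $g$ learns $L$, there is a round $i_j$ at whose start each of these sequences has passed the point of convergence of $g$ on its text. From this round on, $e_0,\dots,e_j$ are fixed indices for $L$.

Clearly $0$ is permanent. Let $j<u$ be permanent. From round $i_j$ on, Step~3 cannot delete pair $j+1$, as this requires a change in one of $e_0,\dots,e_j$. If pair $j+1$ is missing at the start of round $i_j$, then $\ell=j<u$ and Step~2 is executed. Alternative (a) would be a further mind change on one of $T_0,\dots,T_j$. So (b) applies and creates pair $j+1$. Hence $j+1$ is permanent.

By induction, $u$ is permanent. At the start of round $i_u$, all of $e_0,\dots,e_u$ are indices for $L$. By (I4), $g$ makes $u$ U-shapes on $T_u$.
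\end{proof}

This completes the proof of Theorem~\ref{thm:bem}. Taking $s$ constant, we obtain the following. For $\beta=\Ctr$, the first separation answers the question of \citet{CM08}.

\begin{corollary}\label{cor:bem}
Let $\beta=\Ctr$ or $\beta=\Bem_k$ with $k\geq1$. Then
\[
[\Txt\beta\NU\Ex]\subsetneq[\Txt\beta\NU_1\Ex]\subsetneq[\Txt\beta\NU_2\Ex]\subsetneq\cdots,
\]
and some class in $[\Txt\beta\Caut\Ex]$ lies in no member of this chain.
\end{corollary}

By~\eqref{eq:impl}, cautious learners of these kinds cannot in general be made weakly monotone, decisive, semantically conservative or (semantically) witness-based. This leaves cautiousness itself, which is a normal form for both iterative and set-driven learners. It fails for example memory too, even in its weaker form. We use a simpler version of the construction, in which the rival languages are subsets of $L$.

\begin{theorem}\label{thm:over}
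There is a class $\Ma\in[\Txt\Bem_1\Ex]$ such that $\Ma\notin[\Txt\Ctr\Bem_s\CautTar\Ex]$ for every forgetful $s$.
\end{theorem}

\begin{proof}
Partition $\N\setminus\{0\}$ effectively such that each memory learner $g$ owns, for each $i$, a number $x_i$, an infinite set $Y_i$ and, for each $y\in Y_i$, a further number $\bar y$, the \emph{label} of $y$. We give $x_i$ \emph{rank} $2i$. The elements of $Y_i$ and their labels get rank $2i+1$.

The procedure for $g$ maintains two sequences $\sigma$ and $\rho$, both initially empty. The set $L$ consists of all numbers ever appended to $\sigma$. In round $i$, it puts $A_i=\content(\rho)\cup\{x_i\}$ and $e=g^*(\sigma)$. It then searches for a witness to Lemma~\ref{lem:collision} for the single sequence $\sigma$, with $Y=Y_i$ and $m=0$.
\begin{enumerate}[label=(\alph*)]
\item If it finds one for (a), it appends $B$ to both sequences.
\item If it finds one for (b), it picks $y\in B\setminus B_0$ and replaces $\sigma$ by $\sigma BB_0x_i\bar y$ and $\rho$ by $\rho B_0B_0x_i\bar y$. It then appends pauses to both sequences until $g^*(\sigma)\neq e$.
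\end{enumerate}
For total $g$, we always have $\sigma\equiv\rho$ and $\content(\rho)\subseteq\content(\sigma)$. No $A_i$ contains a number together with its label. If $x_i\in L$, then $L$ contains an element of $Y_i$ together with its label. Let $\Ma$ consist of $\N$ and, for each total $g$, of $L$ and of the sets $A_i$ for all rounds $i$ that are begun.

We describe a $\Bem_1$-learner for $\Ma$. As before, it conjectures $\emptyset$ initially and $\N$ after seeing $0$, and otherwise it reads $g$ off the first number it sees. Its memory holds a datum of the highest rank seen so far. Its state holds a finite set $E$, initially empty. A datum $x_i$ is added to $E$ if all earlier data have smaller rank. A datum of rank $2i+1$ is added if $x_i\in E$. Once $E$ contains a number together with its label, $E$ is \emph{frozen} and the conjecture is $L$. Until then, the conjecture is $A_i$ if $x_i$ is the element of highest rank in $E$, and $L$ if there is no such $i$.

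On a text for a non-empty $L$, either $E$ stays empty or some $x_i$ is added. In the latter case all data of rank $2i+1$ are still to come, so $E$ is eventually frozen. Either way the learner converges to $L$. On a text for the finite set $A_i$, the set $E$ converges and is never frozen. The number $x_i$ has larger rank than all other elements of $A_i$, so it is added when it first appears, and the learner converges to $A_i$. The languages $\emptyset$ and $\N$ are clearly learned.

Now let $g$ be a $\Ctr\Bem_s$-learner of $\Ma$ with $s$ forgetful. Since $\N\in\Ma$, Lemma~\ref{lem:collision} applies and all searches end. Each completed round adds a mind change of $g$ along $\sigma$. As $g$ learns $L$, some round $i$ therefore appends pauses forever. In this round, $g$ converges to $e$ on a text for $L$, so $W_e=L$. At the start of the round we had $g^*(\rho)=e$ and $\content(\rho)\subseteq A_i$. Moreover, $A_i\subseteq L$ and $y\in L\setminus A_i$. So $g$ is not target-cautious on a text for $A_i$.
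\end{proof}

Both lower bounds are sharp, and we obtain the exact memory requirement of the normal forms.

\begin{theorem}\label{thm:threshold}
Let $s(n)\geq1$ for all $n\geq1$, let $u\in\N$ and let $\delta$ be any of $\SemWb$, $\SemConv$, $\WMon$, $\Dec$, $\Caut$, $\CautTar$ and $\NU_u$. Then the following are equivalent.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item $[\Txt\Bem_s\delta\Ex]=[\Txt\Bem_s\Ex]$.
\item $[\Txt\Ctr\Bem_s\NU_u\Ex]=[\Txt\Ctr\Bem_s\Ex]$.
\item There is $c\in\N$ with $s(n)\geq n-c$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (3) fails, that is, $s$ is forgetful. Every $\Bem_1$-learner is a $\Bem_s$-learner. By~\eqref{eq:impl}, statement (1) is refuted by the class $\Ma$ if $\delta\in\{\Caut,\CautTar\}$ and by $\La_{u+1}$ otherwise. The class $\La_{u+1}$ also refutes (2).

Suppose that (3) holds. A learner can then keep the first $c$ entries of the text in its state and all later data in its memory, and so knows $\content(T[n])$ at all times. In this way a $\Bem_s$-learner simulates any $\Sd$-learner, and a $\Ctr\Bem_s$-learner any $\Psd$-learner. It pads the simulated hypothesis with $T[\min(n,c)]$, which preserves convergence and all semantic restrictions. Now (1) follows from Lemma~\ref{lem:sd} and~\eqref{eq:impl}, and (2) follows from Theorem~\ref{thm:known}(4).
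\end{proof}

\section{Learners with Feedback}\label{sec:fb}

A feedback learner never loses a datum for good, since it can always ask for it. The argument of the previous section therefore does not apply. We use a different weakness. Once a pause leaves the hypothesis of such a learner unchanged, each further pause makes it repeat the same computation with the same queries. We first show that this forces U-shapes. Afterwards we obtain a normal form for infinite languages, whose texts cannot end in pauses.

\begin{theorem}\label{thm:fb}
There are classes $\Ka_1,\Ka_2,\dots$ with the following properties.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item The class $\bigcup_u\Ka_u$ has a total cautious $\Fb_1$-learner which satisfies $\NU_u$ on $\Ka_u$ for every $u$.
\item Every $\Fb_*$-learner of $\Ka_u$ makes $u$ U-shapes on some text for a language in $\Ka_u$.
\end{enumerate}
\end{theorem}

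We hide data which the learner never asks for directly after a locking sequence, a common device in lower bounds for incremental learners, compare \citet{CJLZ99}. Here it forces the learner to be correct whenever it comes to rest on pauses, since the remainder of the target may already have passed unnoticed. Between any two such rests we make it err.

\begin{proof}
Partition $\N$ effectively into infinite sets $D$ and $X_i,Y_i$ for $i\geq1$, and let $Z=\N\setminus D$. Fix uniformly computable bijections $x\mapsto x'$ from $X_i$ to $Y_i$. We call $x'$ the \emph{partner} of $x$ and write $\xi'$ for the sequence of partners of a sequence $\xi$. Let the elements $d\in D$ code all triples $(g,u,\sigma)$, where $g$ is a program for a feedback learner, $u\geq1$ and $\sigma\in Z_\#^*$.

To \emph{settle} a sequence means to append pauses to it, up to and including the first one that leaves the hypothesis of $g$ unchanged. This need not terminate. The procedure for $d=(g,u,\sigma)$ enumerates $\content(\sigma d)$ into a set $L$ and settles $\sigma d$, with result $\tau_0$. It then executes the following rounds $i=1,\dots,u$.
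\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Let $X_i^+$ be the set of all $x\in X_i$ such that neither $x$ nor $x'$ occurs in $\tau_{i-1}$ or is queried by $g$ while reading $\tau_{i-1}$. This set is cofinite in $X_i$. Put $A_i=\content(\tau_{i-1})\cup X_i^+$.
\item Search for a non-empty $\xi_i\in(X_i^+)^*$ and $y_i\in X_i^+\setminus\content(\xi_i)$ with $y_i\in W_{g^*(\tau_{i-1}\xi_i)}$.
\item Enumerate $\content(\xi_i\xi_i')$ into $L$ and settle $\tau_{i-1}\xi_i\xi_i'$, with result $\tau_i$.
\end{enumerate}
We let $A_i=\emptyset$ if round $i$ is never begun. The set $L$ is finite, and indices for $L$ and $A_i$ can be computed from $d$ and $i$. Let $\Ka_u$ consist of $Z$ and, for each $d$ with second component $u$, of the following sets: the set $L$ and, if the search in some round $i$ never ends, the set $A_i$.

We prove (1). Our learner conjectures $Z$ until it sees some $d=(g,u,\sigma)\in D$. It then stores $d$, ignores further elements of $D$ and enters the state $\free(0)$.
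\begin{itemize}
\item In state $\free(c)$ it conjectures $L$. On a datum $x\in X_i\setminus\content(\sigma)$ with $i>c$, it asks whether $x'$ has appeared. If not, it moves to $\wait(x)$.
\item In state $\wait(x)$ with $x\in X_i$ it conjectures $A_i$. On datum $x'$ it moves to $\free(i)$.
\end{itemize}
This learner is total and learns $Z$ without a mind change. Every other language of $\Ka_u$ contains exactly one $d\in D$, and we distinguish two cases.
\begin{caselist}
\item The target is $L$. Each $x\in(L\cap X_i)\setminus\content(\sigma)$ occurs in $\xi_i$, so $i\leq u$ and $x'\in L$. Hence every wait ends and increases $c$, and there are at most $u$ waits. The learner converges to $L$ and satisfies $\NU_u$.
\item The target is $A_r$, where the search in round $r$ never ends. The waits for elements of $X_i$ with $i<r$ end as before, there are fewer than $r$ of them, and they leave $c<r$. The only other waits are for elements of $X_r^+$. The target contains infinitely many of these and none of their partners. So the learner eventually waits for one of them, and does so forever. It converges to $A_r$, and no earlier conjecture was correct.
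\end{caselist}
For cautiousness, note that all conjectures after $Z$ contain $d\notin Z$. A conjectured set $A_i$ has infinite intersection with $X_i$, unlike $L$ and the other sets $A_j$. Finally, if $L$ is conjectured after $A_i$, then a wait for some $x$ in $\xi_i$ has ended, and $x'\in L\setminus A_i$.

We prove (2). Let $g$ be an $\Fb_*$-learner of $\Ka_u$, let $\sigma$ be a locking sequence for $g$ on $Z$, and consider the procedure for $d=(g,u,\sigma)$. If settling some sequence $\tau$ did not terminate, then $\tau\#^\infty$ would be a text for $L$ on which $g$ does not converge. If the search in round $i$ did not end, then $g$ would learn $A_i$, and the text consisting of $\tau_{i-1}$ followed by a list of $X_i^+$ would provide $\xi_i$ and $y_i$. So all rounds are completed and $L=\content(\tau_u)$.

We show that $g^*(\tau_i)$ is an index for $L$ for each $0\leq i\leq u$. Write $\tau_i=\sigma\gamma$ and let $\eta=\xi_{i+1}\xi_{i+1}'\cdots\xi_u\xi_u'$. Then $\sigma\eta\gamma\#^\infty$ is a text for $L$. As $\eta\in Z^*$, we have $g^*(\sigma\eta)=g^*(\sigma)$. By Step~1, no element of $\eta$ is queried while $g$ reads $\tau_i$. By induction on the steps and on the queries within each step, $g$ therefore processes $\gamma$ after $\sigma\eta$ exactly as it does after $\sigma$: it asks the same queries, gets the same answers and outputs the same hypotheses. The last entry of $\gamma$ is a pause which leaves the hypothesis unchanged, and each further pause repeats that computation. So $g$ converges to $g^*(\tau_i)$ on a text for $L$, as required.

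On the other hand, $y_i\notin L$, since $L\cap X_i\subseteq\content(\sigma)\cup\content(\xi_i)$. Hence $g^*(\tau_{i-1}\xi_i)$ is not an index for $L$ for $1\leq i\leq u$. Thus $g$ makes $u$ U-shapes on $\tau_u\#^\infty$.
\end{proof}

\begin{corollary}\label{cor:fb}
Corollary~\ref{cor:bem} also holds for $\beta=\Fb_k$ with $k\geq1$ and for $\beta=\Fb_*$.
\end{corollary}

The classes $\La_u$ of Section~\ref{sec:bem} consist of infinite languages, while the classes $\Ka_u$ do not. The next theorem shows that this difference is unavoidable. \citet{CJLZ99} observed that one query can replace full information for effectively given families of infinite languages. We likewise use large data as a time bound, but let a given feedback learner supply the description of the target. That description serves only to decide whether more of the past should be retrieved. The conjectures come from a well-behaved Gold-style learner, which is fed only data that have really appeared.

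\begin{theorem}\label{thm:transfer}
Let $\delta$ be a semantic delayable restriction, let $k\in\N$ and let $\La$ be a class of infinite languages. If $\La\in[\Txt\Fb_k\Ex]$ and $\La\in[\Txt\G\delta\Ex]$, then $\La\in[\Txt\Fb_{k+1}\delta\Ex]$.
\end{theorem}

\begin{proof}
Let $h$ be an $\Fb_k$-learner of $\La$. By Theorem~\ref{thm:known}(2), there is a total $\G$-learner $g$ of $\La$ satisfying $\delta$. The new learner has states $(e,r,V,\alpha)$, conjectures $g(\alpha)$ and starts in $(h^*(\varepsilon),0,\emptyset,\varepsilon)$, where $\varepsilon$ is the empty sequence. On datum $x$ it does the following.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Update $e$ as $h$ does, using $k$ queries. With one more query, ask whether $r$ has appeared. If $x$ is a number less than $r$, add it to $V$.
\item If there is $\tau\in V_\#^{\leq r}$ with $g(\alpha\tau)\neq g(\alpha)$, replace $\alpha$ by $\alpha\tau V$ for the least such $\tau$.
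\item Check whether $\alpha$ has just been extended, or $x\neq\#$ and there is $\tau\in(W_e^x)_\#^{\leq x}$ with $g(\alpha\tau)\neq g(\alpha)$. If so, add $r$ to $V$ provided that $r$ has appeared or equals $x$, and in either case increase $r$ by one.
\end{enumerate}
Let $T$ be a text for $L\in\La$. After $T[n]$ we have
\[
e=h^*(T[n]),\qquad V=\{y\in\content(T[n])\mid y<r\},\qquad\content(\alpha)\subseteq V.
\]
In particular, $e$ converges to an index for $L$.

Suppose that $\alpha$ is extended infinitely often. Then $r$ tends to infinity and $V$ exhausts $L$. So $\alpha$ tends to a text for $L$ on which $g$ changes its mind infinitely often, a contradiction. From now on, let $\alpha$ denote the final value.

Suppose that $g(\alpha\tau)\neq g(\alpha)$ for some $\tau\in L_\#^*$. As $L$ is infinite, arbitrarily large data arrive after $e$ has converged, so Step~3 increases $r$ infinitely often. Eventually $\tau\in V_\#^{\leq r}$ and Step~2 extends $\alpha$, a contradiction. Thus $\alpha$ is a locking sequence for $g$ on $L$. Once $e$ and $\alpha$ have their final values, Step~3 no longer applies. Hence $r$ and $V$ converge too, and the new learner learns $L$.

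It remains to check $\delta$. Let $\alpha_n$ be the last component of the state after $T[n]$, and choose $n_0$ with $\alpha_{n_0}=\alpha$. Then $T'=\alpha T$ is a text for $L$, and $\kappa(n)=|\alpha_n|+\max(0,n-n_0)$ is non-decreasing and unbounded. For all $n$,
\[
\content(T'[\kappa(n)])\subseteq\content(T[n])\qquad\text{and}\qquad g(T'[\kappa(n)])=g(\alpha_n),
\]
where the equality uses that $\alpha$ is a locking sequence. Since $g$ satisfies $\delta$ on $T'$ and $\delta$ is delayable, the sequence $n\mapsto g(\alpha_n)$ satisfies $\delta$ on $T$. Since $\delta$ is semantic, so does its padded version.
\end{proof}

By Lemma~\ref{lem:sd}, the second assumption of the theorem follows from the first when $\delta=\SemWb$. We obtain the following normal form.

\begin{corollary}\label{cor:nf}
Every class of infinite languages in $[\Txt\Fb_k\Ex]$ is in $[\Txt\Fb_{k+1}\SemWb\Ex]$. In particular, it can be learned with $k+1$ queries per step and without U-shapes.
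\end{corollary}

\section{Conclusion and Future Work}\label{sec:concl}

Iterative learners and full-information learners never need to abandon a correct hypothesis. We have shown that an iterative learner given a counter, one stored example or one feedback query can use its full power only by doing so, and that no bound on the number of U-shapes suffices. For example memory, the semantic normal forms of Theorem~\ref{thm:threshold} all return at the same point, namely when the learner has room for all but a constant number of examples. For feedback, they return on infinite languages at the cost of one query.

We have not determined whether the additional query in Corollary~\ref{cor:nf} is needed to avoid U-shapes when $k\geq1$, nor whether all feedback learners can be made cautious. Complete maps of the delayable restrictions for the three models also remain to be drawn. By Corollaries~\ref{cor:bem} and~\ref{cor:fb}, they differ from the maps for iterative, set-driven and Gold-style learning.

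\end{document}
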